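\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\defi}{\stackrel{\triangle}{=}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\DD}{\mathcal{D}}

\title{Sparse XOR Constraints and Minimum Distance:\\ the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The models of a Boolean formula on $m$ variables can be counted approximately
by adding $s$ random XOR constraints and calling a SAT solver. Short
constraints are easier for the solver, but they increase the variance of the
number of surviving models. Boreale and Gorla bounded this variance in terms of
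the minimum Hamming distance $d$ between models. We prove a new bound, in which
$d$ is \emph{added} to the distance $\Delta$ that the number of models already
forces; here $\Delta=2mp(1-p)$, where $p\le\frac12$ has binary entropy $s/m$
bits. When $\log m=o(s)$, it follows that constraints of density
$(1+o(1))\frac12(1-s^{-1/(d+\Delta)})$ suffice. Unless $s$ and $d$ are both
linear in $m$, this is the exact first-order threshold: below it, the algorithm
errs on some formula with probability tending to one. Over a wide range of
parameters, the threshold is half the density certified by the earlier bound.
In the remaining linear regime, we express the threshold, for almost every $s$,
through the least average distance of a code with given size and minimum
distance.
\end{abstract}

\section{Introduction}\label{sec:intro}

Model counting, or \#SAT, asks how many assignments satisfy a Boolean formula
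$\phi$. Its applications include Quantitative Information Flow, where the
maximum leakage of a deterministic program is the logarithm of the number of
its outputs \cite{Smith}. The problem is \#P-complete, and in many applications
an estimate with a formal guarantee is as useful as the exact value.

A standard way to get such an estimate goes back to \cite{Sto83,VV86}; see also
\cite{Gomes}. One conjoins $\phi$ with $s$ random XOR constraints and asks a
solver whether some model survives. The answer tells whether the number of
models $\#\phi$ is roughly above or below $2^s$, as long as the number of
survivors has small variance. Suppose that each of the $m$ variables enters
each constraint with probability $\lambda$. The solver favours a small
$\lambda$, while the variance favours a large one, because two close models
tend to survive short constraints together.

There are two reasons why models may be far apart. First, there are many of
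them. A set of $2^s$ points has average distance at least
\[
\Delta=2mp(1-p),\qquad\text{where $p\le\tfrac12$ has binary entropy $s/m$ bits}
\]
\cite{AA94}, and few of its pairs are much closer than this \cite{KS19,RR19}.
Arguments based on cardinality underlie the guarantees for sparse constraints
in \cite{BoG13,EGSS14,ZCSE16,MA20}. Second, the models may be known to have
minimum distance $d$. Boreale and Gorla \cite{BG19} brought this parameter into
the analysis, with a variance bound that generalizes the one in \cite{EGSS14}.
Their work gives no matching lower bound, so it leaves open how much a given
minimum distance is worth.

We show that the two effects add up. Our main result (Section~\ref{sec:upper})
is a variance bound, valid for all finite values of the parameters. When
$\log m=o(s)$, it implies that the density
\begin{equation}\label{eq:intro}
\lambda=(1+o(1))\,\frac{1-s^{-1/(d+\Delta)}}2
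\end{equation}
is sufficient. The proof has two parts. We first show that a code with minimum
distance $d$ has average distance at least $d+\Delta$, up to lower-order terms.
We then apply this fact to random subcodes, and obtain a differential inequality
for the whole distance enumerator.

Next we prove (Section~\ref{sec:lower}) that \eqref{eq:intro} is also necessary
whenever $\min\{s,d\}=o(m)$, under a mild non-degeneracy condition. This lower
bound concerns the error probability of the algorithm, so no other method of
analysis can avoid it. For instance, if $s=o(m)$, the threshold is
\[
(1+o(1))\,\frac{\ln s}{2d+4s/\log_2(m/s)}
\]
provided this quantity tends to zero. When $s$ and $d$ are both linear in $m$ we
have no explicit formula. In that regime we reduce the threshold to an extremal
quantity of coding theory.

In comparison (Section~\ref{sec:eval}), for $s,d=o(m)$ the bound of \cite{BG19}
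yields at best \eqref{eq:intro} with $\max\{d,(d+\Delta)/2\}$ in place of
$d+\Delta$. Even taking the better of that bound and an optimal bound that
ignores $d$ yields only $\max\{d,\Delta\}$, which loses a factor of two at
$d=\Delta$. Further related work is discussed at the end
(Section~\ref{sec:concl}).

\section{The counting algorithm}\label{sec:alg}

We use the setting of \cite{BG19}. Assignments are vectors of $\FF^m$, and
$|x+y|$ is the Hamming distance between $x$ and $y$. For an integer $d\ge1$, a
\emph{$d$-code} is a subset of $\FF^m$ whose distinct elements are at distance
at least $d$. A formula is \emph{$d$-separated} if its models form a $d$-code.
Every $d$-code is the set of models of some formula. If $|C|\ge2$, then
$\avg(C)$ is the average distance between two \emph{distinct} elements of $C$.

A random constraint of \emph{density} $\lambda\in(0,\frac12)$ is an equation
$a\cdot y=b$ over $\FF$. Each entry of $a$ is $1$ with probability $\lambda$,
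the bit $b$ is uniform, and all these choices are independent. Put
\[
\rho\defi1-2\lambda,\qquad u\defi-\ln\rho .
\]
Thus $u$ increases with $\lambda$, and $u\sim2\lambda$ for small $\lambda$.
Independence gives
\begin{equation}\label{eq:bias}
E[(-1)^{a\cdot z}]=\rho^{|z|}\qquad\text{for all }z\in\FF^m .
\end{equation}
Let $T_s$ be the number of models of $\phi$ that satisfy $s$ independent
constraints, and let $\mu_s\defi E[T_s]$. The algorithm $A(s,\phi)$ returns $1$
if $T_s\ge1$ and $0$ otherwise. The first two moments of $T_s$ are well known.

\begin{lemma}[\cite{EGSS14,BG19}]\label{lem:moments}
Let $S$ be the set of models of $\phi$. Then $\mu_s=|S|2^{-s}$ and
\[
E[T_s^2]=\mu_s+4^{-s}\sum_{x,y\in S,\ x\ne y}(1+\rho^{|x+y|})^s .
\]
\end{lemma}
\begin{proof}
A model $x$ satisfies one constraint with probability $\frac12$, whatever $a$
is. Given this event, $y$ satisfies it if and only if $a\cdot(x+y)=0$. By
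\eqref{eq:bias}, this has probability $(1+\rho^{|x+y|})/2$.
\end{proof}

The Markov and Cauchy--Schwarz inequalities give, for $\#\phi>0$,
\begin{equation}\label{eq:second}
\frac1{1+\var(T_s)/\mu_s^2}\ \le\ \Pr(A(s,\phi)=1)\ \le\ \mu_s .
\end{equation}
So the algorithm is likely to return $0$ when $\#\phi$ is well below $2^s$, at
any density. To make it return $1$ with probability above $\frac12$ when
$\#\phi>2^{s+\beta}$, for a slack $\beta>0$, the following condition suffices.

\begin{definition}[feasibility \cite{BG19}]
A density $\lambda$ is \emph{$(\phi,s,\beta)$-feasible} if either
$\#\phi\le2^{s+\beta}$ or $\var(T_s)<\mu_s^2$.
\end{definition}

Majority voting and a binary search on $s$ then turn $A$ into a counter
\cite[Sec.~2]{BG19}. By Lemma~\ref{lem:moments}, increasing $\lambda$ preserves
feasibility. We want to determine the following quantity.

\begin{definition}[threshold]
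$\lambda_\opt(s,m,\beta,d)$ is the infimum of the densities that are
$(\phi,s,\beta)$-feasible for every $d$-separated $\phi$ on $m$ variables. We
write $u_\opt\defi-\ln(1-2\lambda_\opt)$.
\end{definition}

We assume $s+\beta\le m$ throughout. In asymptotic statements, $\beta$ is fixed
and $m,d$ may depend on $s$. We write $h(p)\defi-p\ln p-(1-p)\ln(1-p)$ for the
binary entropy in nats, and use the standard estimate
$\sum_{j\le\theta n}\binom nj\le e^{nh(\theta)}$ for $\theta\le\frac12$.

\section{Counting with sparse XORs and separated models}\label{sec:upper}

The steps are as follows. Lemma~\ref{lem:additive} bounds the average distance
of a $d$-code. Lemma~\ref{lem:fibres} writes the logarithmic derivative of the
distance enumerator in terms of average distances of subcodes.
Theorem~\ref{th:main} combines the two, and Theorem~\ref{th:feas} extracts a
feasible density.

\subsection{Average distance and minimum distance}

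Define $\psi:[0,\infty)\to[0,\ln2]$ by $\psi(2p(1-p))\defi h(p)$ for
$0\le p\le\frac12$, and by $\psi(q)\defi\ln2$ for $q\ge\frac12$. For
$0<p<\frac12$, the derivative of $\psi$ at $2p(1-p)$ is
\[
\kappa(p)\defi\frac{\ln((1-p)/p)}{2(1-2p)}=\sum_{i\ge0}\frac{(1-2p)^{2i}}{2i+1}.
\]
This is at least $1$ and decreases with $p$. Hence $\psi$ is concave and
nondecreasing, with $\psi(0)=0$. Next define $\Delta_m$ on $(-\infty,m\ln2]$ by
\[
\Delta_m(mh(p))\defi2mp(1-p)\quad(0\le p\le\tfrac12),\qquad
\Delta_m(x)\defi0\quad(x\le0).
\]
On $[0,m\ln2]$, it is the inverse of $t\mapsto m\psi(t/m)$, $0\le t\le m/2$.
The number $\Delta$ of the Introduction is $\Delta_m(s\ln2)$.

\begin{lemma}\label{lem:Delta}\
\begin{enumerate}
\item $\Delta_m$ is continuous, convex and nondecreasing, and
$\Delta_m'(mh(p))=1/\kappa(p)$ for $0<p<\frac12$.
\item $\Delta_m((1-\eta)x)\ge(1-4\eta)\Delta_m(x)$ for $0<x<m\ln2$ and
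$0\le\eta\le1$.
\item $\Delta_m(s\ln2)\le s/\Lambda$, where
$\Lambda\defi\max\{2,\frac12\ln(m/s)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item follows from the properties of $\psi$. For the second, write
$x=mh(p)$. We have
\[
h(p)=p\ln\frac{1-p}p+\ln\frac1{1-p}\le2p\kappa(p)+2p\le4\kappa(p)\cdot2p(1-p).
\]
So $x\Delta_m'(x)\le4\Delta_m(x)$, and the claim follows because $\Delta_m$ lies
above its tangent at $x$. For the third, convexity and $\Delta_m(m\ln2)=m/2$
give $\Delta_m(s\ln2)\le s/2$. Moreover, if $mh(p)=s\ln2$, then
$p\le h(p)\le s/m$. Hence $s\ge mp\ln(1/p)\ge mp\ln(m/s)$, and
$\Delta_m(s\ln2)\le2mp\le2s/\ln(m/s)$.
\end{proof}

Subadditivity of entropy shows that $\avg(C)\ge\Delta_m(\ln|C|)$ for any $C$,
and Hamming spheres are asymptotically extremal \cite{AA94}. The next lemma says
that the whole minimum distance can be added to this bound, at the price of
dividing $|C|$ by $e(m+1)$. Put
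\[
c_m\defi1+\ln(m+1),\qquad W(x)\defi d+\Delta_m(x-c_m).
\]

\begin{lemma}[distances add]\label{lem:additive}
Every $d$-code $C\subseteq\FF^m$ with at least two words satisfies
$\avg(C)\ge W(\ln|C|)$.
\end{lemma}
\begin{proof}
We shorten the code one coordinate at a time, as in Plotkin's bound
\cite{Plotkin}. For a $d$-code $C$ with $n\ge1$ words, let $p_i$ be the fraction
of words whose $i$-th bit is $1$, and let $q_i\defi2p_i(1-p_i)$. Define
\[
Q(C)\defi\sum_{i=1}^mq_i=\frac1{n^2}\sum_{x,y\in C}|x+y|,\qquad
X(C)\defi Q(C)-d\Big(1-\frac1n\Big).
\]
The \emph{excess} $X(C)$ is $0$ if $n=1$, and is
$(1-\frac1n)(\avg(C)-d)\ge0$ otherwise. Also define
\[
\tau(t)\defi\max\Big\{0,\,1-\frac{m+1}t\Big\},\qquad
f(n)\defi\int_1^n\tau(t)\,\frac{\mathrm dt}t .
\]
Then $f(n)=0$ for $n\le m+1$, and $f(n)=\ln\frac n{m+1}-1+\frac{m+1}n$ otherwise.
In both cases $f(n)\ge\ln n-c_m$.

We claim that, if the words of $C$ agree outside a set of $k$ coordinates, where
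$1\le k\le m$, then
\begin{equation}\label{eq:ind}
f(n)\le k\,\psi(X(C)/k).
\end{equation}
We use induction on $k$, keeping $m$ fixed. The claim is trivial if $n\le m+1$,
and this covers $k=1$. Suppose $n>m+1$, and choose $i$ with $q_i$ largest. Then
$q_i\ge Q(C)/m\ge d(n-1)/(nm)>0$. Consequently
\begin{equation}\label{eq:loss}
\frac dn\le\frac m{n-1}\,q_i\le\frac{m+1}n\,q_i,
\qquad\text{that is,}\qquad q_i-\frac dn\ge\tau(n)q_i .
\end{equation}
Split $C$ according to bit $i$ into two nonempty $d$-codes $C_0,C_1$, of sizes
$n_b=\pi_bn$. In each of them, the words agree outside $k-1$ coordinates.
Concavity of $2p(1-p)$, applied to every coordinate other than $i$, gives
$Q(C)\ge q_i+\sum_b\pi_bQ(C_b)$. Furthermore
$\sum_b\pi_b(1-1/n_b)=1-2/n$. Writing $\bar X\defi\sum_b\pi_bX(C_b)$ and using
\eqref{eq:loss}, we get
\begin{equation}\label{eq:excess}
X(C)\ \ge\ q_i-\frac dn+\bar X\ \ge\ \tau(n)q_i+\bar X .
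\end{equation}
Since $\tau$ is nondecreasing, $f(n)-f(n_b)\le\tau(n)\ln(1/\pi_b)$. We average
this with weights $\pi_b$, and note that
$\sum_b\pi_b\ln(1/\pi_b)=\psi(q_i)$. Then
\begin{align*}
f(n)&\le\tau(n)\psi(q_i)+\sum_b\pi_bf(n_b)\\
&\le\psi(\tau(n)q_i)+(k-1)\,\psi\Big(\frac{\bar X}{k-1}\Big)
\ \le\ k\,\psi\Big(\frac{\tau(n)q_i+\bar X}k\Big).
\end{align*}
The second step uses the induction hypothesis, concavity of $\psi$ and
$\psi(0)=0$; the third uses concavity again. Now \eqref{eq:excess} yields
\eqref{eq:ind}.

Taking $k=m$ and using $X(C)\le\avg(C)-d$, we obtain
$\ln n-c_m\le m\psi((\avg(C)-d)/m)$. Hence $\avg(C)-d\ge\Delta_m(\ln n-c_m)$.
\end{proof}

\subsection{From average distance to variance}

The average distance of the models does not by itself control the variance,
which can be dominated by a few close pairs. However, Lemma~\ref{lem:additive}
also applies to every subset of the models. To use this, for a set $S$ of
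$N\ge2$ points and for $v\ge0$, define
\[
K(v)\defi\frac1N\sum_{x,y\in S,\ x\ne y}e^{-v|x+y|}.
\]
Let $S$ be the set of models of $\phi$, and expand the power in
Lemma~\ref{lem:moments} by the binomial theorem. The term of degree zero
contributes $4^{-s}N(N-1)\le\mu_s^2$, so
\begin{equation}\label{eq:varK}
\var(T_s)\le\mu_s+\mu_s2^{-s}\sum_{j=1}^s\binom sjK(ju).
\end{equation}

\begin{lemma}\label{lem:fibres}
For every $v\ge0$ there is a random subset $F\subseteq S$, always of size at
least two, such that
\[
-\frac{K'(v)}{K(v)}=E[\avg(F)]\qquad\text{and}\qquad
E\Big[\frac1{|F|}\Big]\le\frac1{K(v)} .
\]
\end{lemma}
\begin{proof}
Let $R$ contain each coordinate independently with probability $1-e^{-v}$.
Partition $S$ into classes according to the values taken on $R$, and let
$\mathcal F_R$ be the set of classes of size at least two. Two points $x,y$ fall
in the same class with probability $e^{-v|x+y|}$. Therefore
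\begin{align*}
NK(v)&=\sum_R\Pr(R)\sum_{F\in\mathcal F_R}|F|(|F|-1),\\
-NK'(v)&=\sum_R\Pr(R)\sum_{F\in\mathcal F_R}|F|(|F|-1)\,\avg(F).
\end{align*}
Choose the pair $(R,F)$ with probability $\Pr(R)|F|(|F|-1)/(NK(v))$. By the first
identity this is a probability distribution, and the second identity gives the
first claim. Finally,
\[
E\Big[\frac1{|F|}\Big]=\frac1{NK(v)}\sum_R\Pr(R)\sum_{F\in\mathcal F_R}(|F|-1)
\le\frac1{K(v)}.\qedhere
\]
\end{proof}

\begin{definition}\label{def:xi}
Let $L\defi(s+\beta)\ln2$. Define $\Gamma:[0,\infty)\to[0,\infty)$ by
\[
\int_0^{\Gamma(v)}\frac{\mathrm dz}{W(L-z)}=v ,
\]
so that $\Gamma(0)=0$ and $\Gamma'=W(L-\Gamma)\ge d$. Then put
\[
\xi(s,m,\beta,d,\lambda)\defi\sum_{j=1}^s\binom sjk_j,\qquad
k_j\defi\min\Big\{e^{-\Gamma(ju)},\ \frac{(1+\rho^j)^m-1}{2^{s+\beta}}\Big\}.
\]
\end{definition}

\begin{theorem}[upper bound]\label{th:main}
Let $\phi$ be $d$-separated, and let $\xi=\xi(s,m,\beta,d,\lambda)$. Then
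\[
\var(T_s)\le\mu_s+\xi\,\mu_s\max\{\mu_s,2^\beta\}.
\]
In particular, $\var(T_s)/\mu_s^2\le2^{-\beta}+\xi$ if $\#\phi>2^{s+\beta}$, and
$\var(T_s)\le(1+2^\beta\xi)\mu_s$ otherwise.
\end{theorem}
\begin{proof}
Let $N=\#\phi$. If $N\le1$ then $\var(T_s)\le\mu_s$, so assume $N\ge2$. Put
$\bar N\defi\max\{N,2^{s+\beta}\}=2^s\max\{\mu_s,2^\beta\}$. By \eqref{eq:varK},
it suffices to show that $K(ju)\le\bar Nk_j$.

Summing over all $y\ne x$ in $\FF^m$, instead of in $S$, gives
$K(ju)\le(1+\rho^j)^m-1$. This accounts for the second entry of the minimum.

For the first entry, take $F$ as in Lemma~\ref{lem:fibres}. By Jensen's
inequality, $E[\ln|F|]\ge-\ln E[1/|F|]\ge\ln K(v)$. Since $F$ is a $d$-code, and
$W$ is convex and nondecreasing, Lemma~\ref{lem:additive} gives
\[
-\frac{K'(v)}{K(v)}\ \ge\ E[W(\ln|F|)]\ \ge\ W(E[\ln|F|])\ \ge\ W(\ln K(v)).
\]
Let $G(v)\defi\ln(\bar N/K(v))$. Then $G(0)>0$ and
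$G'\ge W(\ln\bar N-G)\ge W(L-G)$. Hence the function
$v\mapsto\int_0^{G(v)}\mathrm dz/W(L-z)$ is positive at $0$ and has derivative at
least $1$. It follows that $G(v)\ge\Gamma(v)$, that is,
$K(v)\le\bar Ne^{-\Gamma(v)}$.
\end{proof}

The integral in Definition~\ref{def:xi} can be avoided by using the following
estimates.

\begin{lemma}\label{lem:closed}
Let $0<p<\frac12$ satisfy $mh(p)\le L-c_m$, and let $\kappa=\kappa(p)$. For
$0\le v\le v'$,
\[
\Gamma(v)\ge\kappa\,\big(d+2mp(1-p)\big)\big(1-e^{-v/\kappa}\big),\qquad
\Gamma(v')\ge\Gamma(v)+d\,(v'-v).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Delta}(1),
$W(L-z)\ge d+\Delta_m(mh(p)-z)\ge d+2mp(1-p)-z/\kappa$. So
$(e^{v/\kappa}\Gamma(v))'\ge e^{v/\kappa}(d+2mp(1-p))$, and integrating gives the
first inequality. The second follows from $\Gamma'\ge d$.
\end{proof}

\subsection{Feasible densities}

From now on we write
\[
D\defi d+\Delta_m(s\ln2).
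\]
We shall assume $\ln m=o(s)$, which says that $2^s$ is superpolynomial in $m$.
Polynomially many models can be enumerated with the solver.

\begin{theorem}[feasibility]\label{th:feas}
Fix $\varepsilon>0$, and let $s\to\infty$ with $\ln m=o(s)$ and $d$ arbitrary. If
$u\ge(1+\varepsilon)\ln s/D$, then $\xi\to0$. Consequently
$u_\opt\le(1+o(1))\ln s/D$.
\end{theorem}
\begin{proof}
Each $k_j$ is nonincreasing in $u$, so we may assume $\varepsilon\le1$ and
$u=(1+\varepsilon)\ln s/D$. As in \cite{BoG13}, we divide the sum defining $\xi$
according to the size of $j$. Let $\eta\defi\varepsilon/32$, and fix
$\gamma\in(0,\frac14)$ with $h(\gamma)<\eta\ln2$. All inequalities below are for
large $s$.

\emph{Terms with $j\le\gamma s$.} Since $c_m=o(s)$, we have
$L-c_m-z\ge(1-2\eta)s\ln2$ for $0\le z\le\eta s\ln2$. In this range,
Lemma~\ref{lem:Delta}(2) gives $W(L-z)\ge(1-8\eta)D$. Therefore
$\Gamma(v)\ge\min\{\eta s\ln2,\,(1-8\eta)Dv\}$. As
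$(1-8\eta)(1+\varepsilon)\ge1+\varepsilon/2$, we get
\begin{equation}\label{eq:kj}
k_j\le\max\{2^{-\eta s},\ s^{-(1+\varepsilon/2)j}\},
\end{equation}
and so
\begin{equation}\label{eq:small}
\sum_{1\le j\le\gamma s}\binom sjk_j\le
e^{h(\gamma)s}2^{-\eta s}+(1+s^{-1-\varepsilon/2})^s-1\longrightarrow0 .
\end{equation}

\emph{Terms with $j>\gamma s$, when $\gamma ud\ge1$.} Here
$k_j\le e^{-jud}\le e^{-s}$, so
\begin{equation}\label{eq:large}
\sum_{j>\gamma s}\binom sjk_j\le(2/e)^s .
\end{equation}

\emph{Terms with $j>\gamma s$, when $\gamma ud<1$.} Now
$u\Delta_m(s\ln2)=uD-ud\ge(1+\varepsilon/2)\ln s$. By Lemma~\ref{lem:Delta}(3),
$su\ge(1+\varepsilon/2)\Lambda\ln s$. Write $j=\theta s$, with $\theta>\gamma$.
Once $\ln s\ge8/(\gamma\varepsilon)$, we have
$m/s\le e^{2\Lambda}\le s^{\theta\Lambda\varepsilon/4}$. Using $\Lambda\ge2$,
\[
m\rho^j=s\cdot\frac ms\cdot e^{-\theta su}
\le s^{1-\theta\Lambda(1+\varepsilon/4)}\le s^{1-\theta(2+\varepsilon/2)} .
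\]
Recall that $k_j\le2^{-s}(\exp(m\rho^j)-1)$, and put
$\theta_0\defi1/(2+\varepsilon/4)<\frac12$. The terms with $j\ge\theta_0s$ sum to
at most $\exp(s^{1-\theta_0(2+\varepsilon/2)})-1$, which tends to zero because
$\theta_0(2+\varepsilon/2)>1$. The terms with $\gamma s<j<\theta_0s$ sum to at
most $e^{h(\theta_0)s}\,2^{-s}\exp(s^{1-2\gamma})$, which also tends to zero.

Thus $\xi\to0$. The last claim follows from Theorem~\ref{th:main}, as
$2^{-\beta}<1$.
\end{proof}

\section{Optimality}\label{sec:lower}

For real $n>1$, let $\DD(m,n,d)$ be the minimum of $\avg(C)$ over the $d$-codes
$C\subseteq\FF^m$ with at least $n$ words, or $+\infty$ if there is no such code.
It is nondecreasing in $n$. Put
\[
n_0\defi4s\,2^{s+\beta},\qquad D^+\defi\DD(m,n_0,d).
\]

\subsection{Formulae on which the algorithm fails}

We first show that a code with small average distance contains a hard instance.
The idea of detecting the bias of short parities by a statistical test comes
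from the lower bound of \cite{BoG13}.

\begin{lemma}\label{lem:fail}
Let $0<\varepsilon<1$, $D^+<\infty$ and $u\le(1-\varepsilon)\ln s/D^+$. There is a
$d$-separated $\phi$ with $\#\phi>2^{s+\beta}$ and
\[
\Pr(A(s,\phi)=1)\le16\,(2+2^\beta)\,s^{-\varepsilon}.
\]
Hence $u_\opt\ge(1-\varepsilon)\ln s/D^+$ once $s$ is large enough in terms of
$\varepsilon$ and $\beta$.
\end{lemma}
\begin{proof}
Let $C$ attain $D^+$. For $x\in C$ put
$M_x\defi|C|^{-1}\sum_{y\in C}\rho^{|x+y|}$, and let $M$ be the average of $M_x$
over $C$. By Jensen's inequality, $M\ge\rho^{D^+}\ge s^{\varepsilon-1}$. Since
$M_x\le1$, the fraction of $x\in C$ with $M_x\ge M/2$ is at least
$M/2\ge1/(2s)$. So we can choose a set $S$ of $\lfloor2^{s+\beta}\rfloor+1$ such
words. Let $\phi$ have $S$ as its set of models.

Put $g(a)\defi|C|^{-1}\sum_{y\in C}(-1)^{a\cdot y}$. By \eqref{eq:bias},
\[
E[g(a)^2]=M,\qquad E[g(a)(-1)^{a\cdot x}]=M_x .
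\]
Write the constraints as $Hy=b$, where $H$ has rows $a_1,\dots,a_s$ and
$b\in\FF^s$. For $z\in\FF^s$ let $Z(z)\defi\sum_{i=1}^sg(a_i)(-1)^{z_i}$. The
variable $Z(b)$ has mean $0$ and variance $sM$. For fixed $x\in S$, the variable
$Z(Hx)$ is a sum of $s$ independent terms; it has mean $sM_x\ge sM/2$ and
variance at most $sM$. By Chebyshev's inequality,
\[
\Pr\Big(Z(b)\ge\frac{sM}4\Big)\le\frac{16}{sM},\qquad
\Pr\Big(Z(Hx)<\frac{sM}4\Big)\le\frac{16}{sM}.
\]
If $T_s\ge1$, then either $Z(b)\ge sM/4$, or some $x\in S$ satisfies both
$Z(Hx)<sM/4$ and $Hx=b$. Given $H$, the event $Hx=b$ has probability $2^{-s}$.
Thus $\Pr(T_s\ge1)\le16(1+|S|2^{-s})/(sM)$, which gives the stated bound. When
this bound is below $\frac12$, \eqref{eq:second} shows that $\lambda$ is not
feasible.
\end{proof}

\subsection{The sharp threshold}

The usual greedy (Gilbert--Varshamov) construction on a Hamming sphere matches
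Lemma~\ref{lem:additive} to first order, unless both $s$ and $d$ are linear in
$m$.

\begin{lemma}\label{lem:GV}
Let $s\to\infty$, with $\ln m=o(s)$, $\min\{s,d\}=o(m)$ and $D^+<\infty$. Then
$D^+\le(1+o(1))D$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. It is enough to prove $D^+\le(1+\varepsilon+o(1))D$ along
any subsequence on which $s/m\to\sigma$ and $d/m\to\delta$. By hypothesis,
$\sigma\delta=0$.

With the notation of Lemma~\ref{lem:additive}, a code with $n$ words has average
distance $\frac n{n-1}\sum_i2p_i(1-p_i)\le\frac n{n-1}\cdot\frac m2$. If
$\sigma=1$ or $\delta\ge\frac12$, then $D\ge(\frac12-o(1))m$, and any $d$-code
with at least $n_0$ words proves the claim.

Otherwise we use words of a fixed weight $w$. Let $P_w$ be the probability that
two independent uniform words of weight $w$ are at distance less than $d$.
Greedy selection gives a $d$-code with at least $1/P_w$ words of weight $w$. For
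this code $\sum_ip_i=w$, so $\sum_i2p_i(1-p_i)\le2w(1-w/m)$ by concavity. We
therefore need $w$ such that
\[
P_w\le1/n_0\qquad\text{and}\qquad2w(1-w/m)\le(1+\varepsilon+o(1))D .
\]
Note that $\ln n_0=(1+o(1))s\ln2$. Let $J$ be the size of the intersection of
the supports of the two random words. Their distance is less than $d$ exactly
when $J>w-d/2$.

\emph{Case $0<\sigma<1$, $\delta=0$.} Let $p_0<\frac12$ satisfy
$h(p_0)=\sigma\ln2$; then $D/m\to2p_0(1-p_0)$. Take $w=\lfloor\omega m\rfloor$,
where $\omega\in(p_0,\frac12)$ is a constant with
$\omega(1-\omega)\le(1+\varepsilon)p_0(1-p_0)$. Then
$P_w\le e^{mh(d/m)}/\binom mw=e^{-mh(\omega)+o(m)}$, and $h(\omega)>\sigma\ln2$.

\emph{Case $\sigma=0$, $0<\delta<\frac12$.} Take $w=\lfloor\omega m\rfloor$,
where $\omega<\frac12$ is a constant with
$\delta<2\omega(1-\omega)\le(1+\varepsilon)\delta$. The variable $J$ is
hypergeometric with mean $w^2/m$, and $w-d/2-w^2/m=\Omega(m)$. Hoeffding's bound
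$\Pr(J\ge E[J]+t)\le e^{-2t^2/w}$ \cite{Hoeffding} gives $P_w\le e^{-\Omega(m)}$,
whereas $\ln n_0=o(m)$.

\emph{Case $\sigma=\delta=0$.} Let $r\le m/2$ satisfy $mh(r/m)=s\ln2$. Then
$r=o(m)$, so
\[
s\ln2=(1+o(1))\,r\ln(m/r),\qquad D=d+(2-o(1))r .
\]
Also $r\to\infty$, because $\ln m=o(s)$. Take
$w\defi\lceil(1+\varepsilon)(d/2+r)\rceil$, so that
$2w=(1+\varepsilon+o(1))D$. Let $l\defi\lceil w-d/2\rceil$. Then
$(1+\varepsilon)r\le l\le w=o(m)$ and $w\le(1+1/\varepsilon)l$. With
$c\defi e(1+1/\varepsilon)^2$, a union bound over $l$-subsets of the first
support gives
\[
P_w\le\Pr(J\ge l)\le\binom wl\Big(\frac wm\Big)^l
\le\Big(\frac{ew^2}{lm}\Big)^l\le\Big(\frac{cl}m\Big)^l .
\]
The function $t\mapsto t\ln(m/(ct))$ increases for $t<m/(ec)$. Hence, for large
$s$,
\[
\ln\frac1{P_w}\ge(1+\varepsilon)\,r\ln\frac m{c(1+\varepsilon)r}
=(1+\varepsilon+o(1))\,s\ln2\ge\ln n_0 .\qedhere
\]
\end{proof}

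\begin{theorem}[sharp threshold]\label{th:sharp}
Let $s\to\infty$, with $\ln m=o(s)$ and $\min\{s,d\}=o(m)$. Assume that $\FF^m$
contains a $d$-code with at least $4s\,2^{s+\beta}$ words. Then, with
$D=d+\Delta_m(s\ln2)$,
\[
u_\opt=(1+o(1))\frac{\ln s}D,\qquad
\lambda_\opt=(1+o(1))\,\frac{1-s^{-1/D}}2 .
\]
More precisely, for each fixed $\varepsilon\in(0,1)$:
\begin{enumerate}
\item if $u\ge(1+\varepsilon)\ln s/D$, every $d$-separated $\phi$ with
$\#\phi>2^{s+\beta}$ satisfies $\var(T_s)/\mu_s^2\le2^{-\beta}+o(1)$;
\item if $u\le(1-\varepsilon)\ln s/D$, some $d$-separated $\phi$ with
$\#\phi>2^{s+\beta}$ satisfies $\Pr(A(s,\phi)=0)\to1$ and
$\var(T_s)/\mu_s^2\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first item follows from Theorems~\ref{th:main} and~\ref{th:feas}. For the
second, Lemma~\ref{lem:GV} gives $u\le(1-\varepsilon/2)\ln s/D^+$ for large $s$;
now apply Lemma~\ref{lem:fail} and \eqref{eq:second}. The two items determine
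$u_\opt$. Finally, $\lambda=(1-e^{-u})/2$ is increasing and concave in $u$ and
vanishes at $0$. So a factor $1+o(1)$ in $u$ changes $\lambda$ by a factor
$1+o(1)$.
\end{proof}

\subsection{Linear minimum distance}

When $s$ and $d$ are both linear in $m$, Theorem~\ref{th:feas} still applies, but
we do not claim that it is tight. In this regime it is an open problem even to
decide for which ratios $s/m$ and $d/m$ a $d$-code with $2^s$ words exists. We
can nevertheless show that the least average distance governs the threshold.

\begin{theorem}\label{th:linear}
Fix $\delta,\eta\in(0,1)$, and let $s\to\infty$ with $d\ge\delta m$ and
$D^+<\infty$. Put $D^-\defi\DD(m,2^{(1-\eta)s},d)$. Then, uniformly in $m$ and
$d$,
\[
(1-o(1))\frac{\ln s}{D^+}\ \le\ u_\opt\ \le\ (1+o(1))\frac{\ln s}{D^-}.
\]
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:fail}. For the upper bound, fix
$\varepsilon>0$ and let $u=(1+\varepsilon)\ln s/D^-$. Let $\phi$ be $d$-separated,
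with $N>2^{s+\beta}$ models. Suppose that $K(v)/N\ge2^{-\eta s/2}$, and take $F$
as in Lemma~\ref{lem:fibres}. Markov's inequality for $1/|F|$ gives
\[
\Pr(|F|<2^{(1-\eta)s})\le2^{(1-\eta)s}/K(v)\le2^{-\eta s/2},
\]
so $-K'(v)/K(v)\ge(1-2^{-\eta s/2})D^-$. Now $K$ is decreasing and $K(0)<N$.
Hence, for large $s$, the numbers $K(ju)/N$ satisfy the bound \eqref{eq:kj}, with
$\eta/2$ in place of $\eta$. They therefore satisfy \eqref{eq:small}, for a fixed
$\gamma\in(0,\frac14)$ with $h(\gamma)<\frac\eta2\ln2$. They also satisfy
\eqref{eq:large}, because $K(ju)/N\le e^{-jud}$ and $ud\ge\delta\ln s$. By
\eqref{eq:varK}, $\var(T_s)/\mu_s^2\le2^{-\beta}+o(1)$.
\end{proof}

\begin{corollary}\label{cor:almost}
Fix $\delta\in(0,1)$, and let $m\to\infty$ with $d\ge\delta m$. For all but
$o(m)$ of the integers $s$ with $\DD(m,2^s,d)<\infty$,
\[
u_\opt=(1+o(1))\frac{\ln s}{\DD(m,2^s,d)} .
\]
\end{corollary}
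\begin{proof}
Write $V(s)\defi\DD(m,2^s,d)$. This function is nondecreasing, and its finite
values lie in $[\delta m,m]$. Fix $\varepsilon,\eta\in(0,1)$ and let
$t\defi\lceil\eta m\rceil$. Discard the values $s\le2t$, and the at most $t$
values with $V(s)<\infty=V(s+t)$. Discard also those with
$(1+\varepsilon)V(s-t)<V(s+t)<\infty$. Each residue class modulo $2t$ contains at
most $\ln(1/\delta)/\ln(1+\varepsilon)$ of the latter. In total, we have
discarded $O_{\delta,\varepsilon}(t)$ values.

For large $m$, each remaining $s$ satisfies $n_0\le2^{s+t}$ and
$(1-\eta)s\ge s-t$. Thus $D^-$, $V(s)$ and $D^+$ all lie between $V(s-t)$ and
$(1+\varepsilon)V(s-t)$. Apply Theorem~\ref{th:linear}, and let first $\eta$ and
then $\varepsilon$ tend to zero.
\end{proof}

\section{Evaluation}\label{sec:eval}

\subsection{Expected constraint length}

The main theorem of \cite{BG19} states that $\var(T_s)/\mu_s^2\le B$ for
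$d$-separated formulae with more than $2^{s+\beta}$ models, where
\[
B=2^{-\beta}+2^{-s-\beta}\sum_{j=d}^{w^*}x_j(1+\rho^j)^s-1 .
\]
The weights $x_j$ are nonnegative and sum to $\lceil2^{s+\beta}\rceil-1$. The
index $w^*$ is the least $w\ge d$ for which $\sum_{j=d}^w\binom m{l_j}$ reaches
this sum, where $l_j=j-\lceil d/2\rceil+1$ for $j\le m/2$. It follows that
\begin{equation}\label{eq:Blower}
B\ge2^{-\beta}+(1-2^{-s-\beta})(1+\rho^{w^*})^s-1,
\end{equation}
so $B\le1$ requires $u\ge(1-o(1))\ln s/w^*$.

Let $s,d=o(m)$ and $\ln m=o(s)$, and take $r$ as in the proof of
Lemma~\ref{lem:GV}. Since $\binom ml\ge(m/l)^l$, we have
$\binom ml\ge2^{s+\beta}$ for some $l=(1+o(1))r$. Hence
\[
w^*\le\max\{d,\ d/2+(1+o(1))r\}=(1+o(1))\max\{d,D/2\}.
\]
Suppose also that $\ln s=o(D)$, so that the constraints are sparse. Then the
length certified by $B$ exceeds the optimal one by a factor of at least
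$(1-o(1))\min\{2,\,1+\Delta/d\}$. In particular, Theorem~\ref{th:main} at least
halves the length, to first order, for every $d\le\Delta$.

Table~\ref{tab:compare} shows that there is a gain at finite sizes too. We keep
the criterion of \cite[Tab.~1]{BG19}, namely $\beta=2$ and
$\var(T_s)/\mu_s^2\le0.8$; for us this means $\xi\le0.55$. Our entries use only
Lemma~\ref{lem:closed}, with the value of $p$ shown. We do not claim that our
bound is smaller than $B$ for all small parameters, where the term $c_m$ matters;
one can always take the smaller of the two. We have not measured solver running
times.

\begin{table}[t]
\begin{center}
\begin{tabular}{|rrr|c|ccc|}
\hline
$m$&$s$&$d$&$\lambda m$ from \cite{BG19}&$\lambda m$ here&$p$&bound on $\xi$\\
\hline
100&25&5&21.33&19.0&0.0289&0.51\\
100&25&20&9.14&7.8&0.0289&0.54\\
10000&1000&200&$\ge164$&87&0.01278&0.51\\
\hline
\end{tabular}
\end{center}
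\caption{Expected lengths that guarantee $\var(T_s)/\mu_s^2\le0.8$ for $\beta=2$.
The first two values in the fourth column are quoted from \cite[Tab.~1]{BG19}.
The third follows from \eqref{eq:Blower} and $w^*\le231$.}
\label{tab:compare}
\end{table}

\subsection{Encoding the models}

Boreale and Gorla suggest enforcing a minimum distance by encoding the models
with a code of length $n\ge m$ and distance $d$. Suppose that the analysis uses
only these two parameters of the code. Under the hypotheses of
Theorem~\ref{th:sharp}, and for sparse constraints, the best expected length
that can be guaranteed is then
\[
(1+o(1))\,\frac{n\ln s}{2\,(d+\Delta_n(s\ln2))}.
\]
The ratio $\Delta_n(s\ln2)/n$ decreases as $n$ grows. So a code with
$d=o(\Delta_n(s\ln2))$, and in particular one with constant distance, gives no
first-order saving. A saving requires the relative distance $d/n$ to exceed the
loss $\Delta_m(s\ln2)/m-\Delta_n(s\ln2)/n$.

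\section{Conclusion}\label{sec:concl}

We have determined, to first order, how the minimum distance between models
affects the density needed by independent sparse XOR constraints, whenever
$\min\{s,d\}=o(m)$ and $\ln m=o(s)$. The threshold is the one that would arise if
all pairs of models were at distance $d+\Delta$. An explicit threshold for $s$
and $d$ both linear remains open. By Corollary~\ref{cor:almost}, finding it
amounts to estimating $\DD(m,2^s,d)$.

Besides \cite{BG19}, the closest work concerns formulae with no assumption on
the distance. Bogdanov and Guo \cite{BoG13}, in the language of extractors, show
that a density of order $\log s\cdot\log(2m/s)/s$ suffices, and that this order
is optimal for a wide range of $s$. Zhao et al.\ \cite{ZCSE16} obtain the order
$\log m/m$ for $s$ linear in $m$. Meel and Akshay \cite{MA20} bound
$\var(T_s)/\mu_s$ by means of compressions and the edge-isoperimetric results of
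\cite{RR19}. Theorem~\ref{th:main} bounds this ratio as well and, unlike
compressions, makes use of $d$. Kirshner and Samorodnitsky \cite{KS19} give
nearly tight estimates on the number of close pairs in a set of given size. Our
contribution is thus the dependence on $d$, and not the case $d=1$. Achlioptas
and Theodoropoulos \cite{AT17} draw the constraints from LDPC ensembles, to
which our lower bound does not apply.

On the coding side, linear programming bounds on the distance distribution and
on the energy of codes with given minimum distance appear in \cite{ABL01,BDHSS}.
Counting pairs through restrictions to sets of coordinates, as in
Lemma~\ref{lem:fibres}, is familiar from the study of binomial moments
\cite{AB99}. The integration step in Theorem~\ref{th:main} is modelled on the
passage from logarithmic Sobolev inequalities to hypercontractivity
\cite{Gross,PS19}. Here Lemma~\ref{lem:additive} takes the place of the
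logarithmic Sobolev inequality, and restrictions keep the minimum distance
available throughout the argument.

\end{document}
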